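# CART and Best-Ortho-Basis: How Many Bases Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho showed that dyadic CART is a best-basis method for the library of anisotropic Haar bases, which has exponentially many members. We determine what is lost when this library is replaced by a smaller one, built from arbitrary bases. The loss is the worst ratio of ideal keep-or-kill risks, over signals of unrestricted amplitude.

For $n\times n$ arrays, the best library of $L$ orthonormal bases loses the factor $\log_2\nu+O(\log\log\nu)$, where $\nu=\min\{n,\,n^2/\log_2(2L)\}$ is large. So $2^n$ bases do asymptotically no better than the tensor Haar basis alone, and a bounded loss requires $\exp(cn^2)$ bases.

In any fixed dimension $d\ge2$, allow tight frames as well, with risk measured on their coefficients. The least loss then has exact order $(\log\nu)^{d-1}/(\log\log\nu)^{d-2}$, with $n^d$ in place of $n^2$ in the definition of $\nu$. This holds against both the ideal basis and ideal CART. Thus the tensor Haar basis is an asymptotically optimal tight frame in the plane, but is beaten by an unbounded factor when $d\ge3$.

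**Key Words and Phrases.** Dyadic CART, Best Orthogonal Basis, Tensor Haar Basis, Tight Frames, Ideal Risk, Uncertainty Inequalities.

## 1 Introduction

Dyadic CART fits a piecewise constant function on a partition obtained by repeated midpoint splits. The best-basis method of Coifman and Wickerhauser [7] searches a library of orthonormal bases for one in which the signal is sparse. Donoho [9] proved that the first is an instance of the second. Each complete recursive partition of the grid carries an *anisotropic Haar basis*, and CART selects one such basis together with a hereditary set of its coefficients.

This library is exponentially large, and it is not obvious that its size is useful. Donoho notes at the end of [9] that one fixed tensor wavelet basis is already nearly minimax over anisotropic smoothness classes, by work of Neumann and von Sachs [13]. His oracle inequalities, however, concern every individual signal. Could a small, well-designed library stand in for the anisotropic Haar library at every signal?

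We show that it cannot, and we find the trade-off between the size of a library and its performance.

### 1.1 Main results

We observe $y=f+z$ on the discrete cube $[0,n)^d$, where $d\ge2$, $n=2^\ell\ge 2$, and $z$ is standard Gaussian white noise. Put $N=n^d$. The ratios studied below do not depend on the noise level.

A *frame* will mean a finite family $F$ of arrays with $\sum_{\phi\in F}\phi\phi^{\mathsf T}=\mathrm{Id}$. A *library* $\mathcal L$ is a finite set of frames. Following Donoho and Johnstone [10], define the ideal risks
$$
\mathcal R(f,F)=\sum_{\phi\in F}\min\{\langle f,\phi\rangle^2,\|\phi\|^2\},\qquad \mathcal R(f,\mathcal L)=\min_{F\in\mathcal L}\mathcal R(f,F).\tag{1.1}
$$
For an orthonormal basis, $\mathcal R(f,F)$ is the mean squared error when an oracle decides which empirical coefficients to keep. For a redundant frame it is that error measured on the coefficients, and it bounds the reconstruction error from above.

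Let $\mathcal A$ be the anisotropic Haar library. For a recursive dyadic partition $\mathcal P$, let $V(\mathcal P)$ be the space of arrays constant on its cells. The ideal risk of CART is
$$
\mathcal R(f,\mathrm{CART})=\min_{\mathcal P}\{\operatorname{dist}(f,V(\mathcal P))^2+\#\mathcal P\}\ \ge\ \mathcal R(f,\mathcal A).
$$
The *price* of a library, against each of these two oracles, is
$$
\Lambda(\mathcal L)=\sup_{f\ne0}\frac{\mathcal R(f,\mathcal L)}{\mathcal R(f,\mathcal A)},\qquad
\Lambda_{\mathrm{CART}}(\mathcal L)=\sup_f\frac{\mathcal R(f,\mathcal L)}{\mathcal R(f,\mathrm{CART})}\le\Lambda(\mathcal L).
$$
For libraries with at most $L$ members, the answers are expressed through
$$
\nu=\min\Big\{n,\frac N{\log_2(2L)}\Big\},\qquad \Psi_d(\nu)=\frac{(\log\nu)^{d-1}}{(\log\log\nu)^{d-2}}.
$$

**Theorem 1.1** *Let $d=2$.*

*(a) Every single frame has $\Lambda\ge\log_2n$. The tensor Haar basis has $\Lambda=\log_2n+1$.*

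*(b) If $\nu$ exceeds an absolute constant, the infimum over libraries of at most $L$ orthonormal bases satisfies*
$$
\log_2\nu-8\log_2\log_2\nu-12\ \le\ \inf_{\mathcal L}\Lambda(\mathcal L)\ \le\ \log_2\nu+2 .
$$

To first order, the price stays at $\log_2n$ until $L$ reaches $2^n$. For $L=2^{n^\gamma}$ with fixed $1\le\gamma<2$, it is $(2-\gamma+o(1))\log_2n$.

**Theorem 1.2** *Let $d\ge2$ and $\nu\ge\nu_0(d)$. With infima over libraries of at most $L$ frames,*
$$
c_d\,\Psi_d(\nu)\ \le\ \inf_{\mathcal L}\Lambda_{\mathrm{CART}}(\mathcal L)\ \le\ \inf_{\mathcal L}\Lambda(\mathcal L)\ \le\ C_d\,\Psi_d(\nu).
$$

Matching ideal CART within a fixed factor therefore takes $\exp(cN)$ bases or frames for large $n$. Up to the constant in the exponent, Donoho's library is as small as it can be.

The tensor Haar basis has both prices of order $(\log n)^{d-1}$. The case $L=1$ thus shows that it is not of optimal order among frames when $d\ge3$.

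The lower bound also holds for actual estimators.

**Corollary 1.3** *Let $\nu\ge\nu_0(d)$, and let $\mathcal L$ consist of at most $L$ orthonormal bases. There is an array $f$ with the following property. Every estimator that selects a basis from $\mathcal L$ and keeps or kills each empirical coefficient, by any data-dependent rules, obeys*
$$
E\|\hat f-f\|^2\ge c_d\,\Psi_d(\nu)\,\mathcal R(f,\mathrm{CART}).
$$

By comparison, dyadic CART with a large enough constant penalty per cell has risk at most $C_d\mathcal R(f,\mathrm{CART})$ for all $f$. This is a standard consequence of the model selection theorem of Birgé and Massart [3].

### 1.2 Plan of the Paper

Section 2 turns prices into questions about sparsity and builds libraries of every size. Section 3 gives an uncertainty inequality and proves Theorem 1.1(a). Section 4 shows how to defeat many frames with one signal. Sections 5 and 6 use this to prove the remaining lower bounds. Section 7 constructs the frame that improves on the tensor Haar basis. Section 8 discusses limitations and earlier work. The longer proofs are in the appendix.

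Constants implied by $\lesssim$ depend only on $d$.

## 2 Ideal Risk and Sparsity

### 2.1 Atoms and Costs

For a dyadic interval $I$, let $\chi_I=|I|^{-1/2}1_I$. If $|I|\ge2$, let $h_I$ be the Haar function of norm one on $I$. The *atom* that splits the dyadic box $I_1\times\dots\times I_d$ in direction $i$ is
$$
h_{I_i}(x_i)\prod_{k\ne i}\chi_{I_k}(x_k).
$$
A basis in $\mathcal A$ consists of the normalized constant and the atoms of all the splits in a recursive partition carried down to single pixels.

A *Haar model* is the span of a nonempty subset of one such basis. A *CART model* is a space $V(\mathcal P)$. Every CART model is a Haar model, spanned by the constant and the atoms of the splits leading to $\mathcal P$.

For any family of arrays $F$, define the *cost* of a subspace $V$ by
$$
c_F(V)=\sum_{\phi\in F:\ \phi\not\perp V}\|\phi\|^2 .
$$
The cost of an array is the cost of its span. In an orthonormal basis this is its number of nonzero coefficients. Cost is subadditive: $c_F(V+V')\le c_F(V)+c_F(V')$.

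**Lemma 2.1** *We have*
$$
\Lambda(\mathcal L)=\max_V\min_{F\in\mathcal L}\frac{c_F(V)}{\dim V},
$$
*where $V$ ranges over Haar models. The same formula over CART models gives $\Lambda_{\mathrm{CART}}(\mathcal L)$.*

**Proof.** Each oracle risk is the minimum of $\operatorname{dist}(f,V)^2+\dim V$ over its models, with $V=\{0\}$ also allowed for $\mathcal A$. Keeping exactly the $\phi$ not orthogonal to $V$ gives
$$
\mathcal R(f,F)\le\operatorname{dist}(f,V)^2+c_F(V).
$$
Also $c_F(V)\ge\sum_\phi\|P_V\phi\|^2=\dim V$, where $P_V$ is orthogonal projection. So the stated maximum is at least one, and it bounds the price from above.

Conversely, given $V$, choose $f\in V$ with $\langle f,\phi\rangle\neq0$ for each of the finitely many $\phi\not\perp V$ in the library. As $A\to\infty$, we have $\mathcal R(Af,F)\to c_F(V)$ for each $F$. The oracle risk stays at most $\dim V$. $\square$

Each $\chi_I$ has at most $\ell+1$ nonzero Haar coefficients, with equality when $I$ is a point. Hence the tensor Haar basis has
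$$
\Lambda=(\ell+1)^{d-1}.\tag{2.1}
$$
A partition isolating one pixel shows that it has $\Lambda_{\mathrm{CART}}\ge(\ell+1)^d/(d\ell+1)$.

### 2.2 Hybrid Libraries

A library of intermediate size can adapt to the top of the tree and use a fixed system below it.

**Lemma 2.2** *Let $\nu\ge1$. There is a power of two $n'$ with $\nu\le n'\le2\nu\log_2d$ for which the following hold.*

*(a) Some library of at most $L$ orthonormal bases has $\Lambda\le(1+\log_2n')^{d-1}$.*

*(b) If every atom on $[0,n')^d$ has cost at most $\lambda$ in a frame $F_0$ for that cube, where $\lambda\ge1$, then some library of at most $L$ frames has $\Lambda\le\lambda$.*

**Proof.** Let $q$ be the least power of two with $q\ge N/(1+\log_dL)$, and put $n'=\min(n,q)$. The bounds on $n'$ follow from
$$
1+\log_dL\le\log_2(2L)\le(\log_2d)(1+\log_dL).
$$
Stop a complete splitting tree when its cells have $q$ pixels. The resulting top tree has $N/q-1$ splits, so there are at most $d^{N/q-1}\le L$ top trees. Their cells have sides at most $n'$.

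For each top tree, take the constant and the atoms of its splits. For (a), add the nonconstant tensor Haar functions of each cell. For (b), identify each cell with a corner of $[0,n')^d$, and add the projections of the members of $F_0$ onto the arrays of mean zero supported in that cell. Projection preserves inner products with atoms inside the cell and does not increase norms.

Given a basis in $\mathcal A$, use the member of the new library with the same top tree. The constant and the top atoms cost one each. Every other atom costs at most the stated bound. Subadditivity and Lemma 2.1 finish the proof. $\square$

Part (a) gives the upper bound in Theorem 1.1(b).

## 3 Crossing Segments

A frame can make all horizontal atoms cheap, or all vertical ones. The next inequality limits how well it can do both.

Write a pixel as $(x,y,w)$, where $w$ collects the last $d-2$ coordinates. A *horizontal segment* is a set $S=I\times\{y\}\times\{w\}$, and a *vertical segment* is a set $S'=\{x\}\times J\times\{w'\}$. Here $I$ and $J$ are dyadic intervals of length at least two. Let $h_S$ be the atom that splits the segment $S$.

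We say that $S$ and $S'$ *cross* if $x\in I$ and $y\in J$, whatever $w$ and $w'$ may be.

**Lemma 3.1** *Let $\mathcal S_1$ be a set of horizontal segments and $\mathcal S_2$ a set of vertical segments. Let $A_i$ be the sum of the lengths of the members of $\mathcal S_i$, and let $\Omega_i$ be their union. For every array $\phi$,*
$$
\sum_{\substack{S\in\mathcal S_1,\ S'\in\mathcal S_2\\ \text{crossing}}}\sqrt{|S||S'|}\;\big|\langle\phi,h_S\rangle\langle\phi,h_{S'}\rangle\big|
\le\|\phi\|^2\min\Big\{\sqrt{A_1A_2},\ 2\sqrt{|\Omega_1||\Omega_2|}\Big\}.
$$

**Proof.** The horizontal $h_S$ are orthonormal, and so are the vertical ones. By the Cauchy–Schwarz and Bessel inequalities, the left side is at most $\|\phi\|^2\sqrt Z$, where $Z=\sum|S||S'|$ over crossing pairs. Clearly $Z\le A_1A_2$.

For the other bound, group the crossing pairs by $(x,y,w,w')$. In one group the horizontal segments are the members of $\mathcal S_1$ through $(x,y,w)$. They are nested, so their lengths sum to less than twice the longest. That longest segment is maximal in $\mathcal S_1$ under inclusion. The same holds vertically.

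A pair of maximal segments arises from at most one group. The maximal members of $\mathcal S_i$ partition $\Omega_i$. Hence $Z\le4|\Omega_1||\Omega_2|$. $\square$

**Theorem 3.2** *Let $d=2$, $b=2^t$ with $1\le t\le\ell$, and $A>0$. For every frame $F$ there is a segment $S$ of length at most $b$ such that*
$$
\mathcal R(Ah_S,F)\ge t-2bt^{3/2}/A .
$$

**Proof.** Use only segments of length at most $b$, and let $r=\max_S\mathcal R(Ah_S,F)$. We may assume $r\le t$. Call $S$ *active* for $\phi$ if $A|\langle\phi,h_S\rangle|\ge\|\phi\|$. For each $S$,
$$
\sum_{\phi:\ S\text{ active}}\|\phi\|^2\le r,\qquad\sum_{\phi:\ S\text{ inactive}}\langle\phi,h_S\rangle^2\le r/A^2 .
$$
Two crossing segments share exactly one pixel, so $|\langle h_S,h_{S'}\rangle|=(|S||S'|)^{-1/2}$. Expand this inner product in the frame, and apply Cauchy–Schwarz to the terms with an inactive segment. This gives
$$
1-\frac{2b\sqrt r}A\le\sqrt{|S||S'|}\sum_{\phi:\ \text{both active}}\big|\langle\phi,h_S\rangle\langle\phi,h_{S'}\rangle\big| .
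$$
There are $Nt^2$ crossing pairs, and the segments in each direction have total length $Nt$. Sum over the pairs and apply Lemma 3.1 to the active segments of each $\phi$:
$$
Nt^2\Big(1-\frac{2b\sqrt r}A\Big)\le\frac12\sum_\phi\|\phi\|^2\sum_{S\text{ active for }\phi}|S|\le rNt .
$$
Since $r\le t$, the claim follows. $\square$

We have $\mathcal R(Ah_S,\mathcal A)\le1$. Taking $b=n$ and $A\to\infty$, and recalling (2.1), proves Theorem 1.1(a).

## 4 From One Basis to Many

To defeat a library, we place independent random signals in many blocks. A frame need not respect the blocks, and one of its elements may serve several of them. We therefore need a lower bound for one block that survives when some elements have already been paid for.

**Definition 4.1** *Let $H$ be a subspace of arrays, and let $V$ be a random subspace of $H$ taking finitely many values. We call $V$ $(s,K,M)$-hard in $H$ if*
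$$
E\min\{c_{F\setminus U}(V),M\}\ge s
$$
*for every frame $F$ and every subfamily $U$ with $\sum_{\phi\in U}\|P_H\phi\|^2\le K$. We call it hard for bases if this is required only for orthonormal bases $F$.*

**Lemma 4.2** *Let $H_1,\dots,H_m$ be mutually orthogonal. Let $V_1,\dots,V_m$ be independent, with $V_\beta$ $(s,K,M)$-hard in $H_\beta$. Suppose that $\epsilon=s/K\in(0,1/2)$ and*
$$
2\epsilon^2s^2m/M^2>\log_e L .\tag{4.1}
$$
*Then for every library $\mathcal L$ of at most $L$ frames, some realization of $V=\bigoplus V_\beta$ satisfies*
$$
c_F(V)\ge(1-2\epsilon)sm\qquad\text{for all }F\in\mathcal L .
$$
*For a library of orthonormal bases, hardness for bases suffices.*

**Proof.** Fix $F$. We reveal blocks one at a time for $r=\lceil(1-\epsilon)m\rceil$ steps. Let $U$ consist of the elements not orthogonal to the subspaces revealed so far, and call $\sum_{\phi\in U}\|\phi\|^2$ its weight. Stop early if the weight reaches $sm$.

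Before each step, more than $\epsilon m$ blocks remain. If we have not stopped, orthogonality of the $H_\beta$ shows that some remaining block has
$$
\sum_{\phi\in U}\|P_{H_\beta}\phi\|^2\le\frac{sm}{\epsilon m}=K .
$$
Reveal the first such block. Let $Y_i$ be the smaller of $M$ and the increase in weight at this step $i$. After stopping, put $Y_i=s$.

Then $0\le Y_i\le M$, and the conditional mean of $Y_i$ given the past is at least $s$. Hoeffding's inequality for martingales [12] yields
$$
P\Big\{\sum_{i\le r}Y_i<rs-\epsilon sm\Big\}\le\exp(-2\epsilon^2s^2m/M^2)<1/L .
$$
Outside this event, $c_F(V)\ge(1-2\epsilon)sm$, whether or not we stopped. A union bound over $\mathcal L$ completes the proof. $\square$

## 5 The Trade-off in the Plane

For orthonormal bases, thin blocks give the sharp constant. Let $d=2$, and let $I\times J$ be a dyadic rectangle with $|I|=2$ and $|J|=b=2^t$. Put
$$
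e_y=h_I\otimes1_{\{y\}}\quad(y\in J),\qquad u=h_I\otimes\chi_J,\qquad H=\operatorname{span}\{e_y:y\in J\}.
$$

**Lemma 5.1** *Let $V$ be the span of $u$ with probability $1/t$, and otherwise the span of a uniformly chosen $e_y$. For large $t$, $V$ is $(s,t^2,t^2)$-hard for bases in $H$, with $s=t-4\log_2t-4$.*

The proof is in the appendix.

To prove the lower bound in Theorem 1.1(b), let $b$ be the largest power of two not exceeding $\nu/(32(\log_2\nu)^4)$. Divide the grid into $m=N/(2b)$ rectangles of shape $2\times b$, and use Lemma 5.1 independently in each.

For large $\nu$ we have $s\ge t/2$ and $m\ge16t^4\log_2(2L)$. So (4.1) holds, with $\epsilon=s/t^2\le1/t$.

Every realization of $\bigoplus V_\beta$ is a Haar model of dimension $m$. To see this, first split the grid into the rectangles. Then, within each rectangle, split $I$ first if $u$ was chosen and last otherwise. Lemmas 2.1 and 4.2 give
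$$
\Lambda(\mathcal L)\ge(1-2/t)s\ge t-4\log_2t-6 .
$$
Since $\log_2\nu-4\log_2\log_2\nu-6\le t\le\log_2\nu$, Theorem 1.1 is proved.

## 6 The Lower Bound against CART

The signals of Section 5 are too expensive for CART, which pays for the whole path down to each atom. We now use signals for which the path itself is costly in the competing frame.

**Lemma 6.1** *Let $H$ be the space of arrays supported in a dyadic cube of side $b=2^t$, with $t\ge t_0(d)$. There is a random recursive dyadic partition of the cube, with at most $dt+4$ cells, whose model is $(s,4s,b^d)$-hard in $H$. Here $s$ depends only on $t$ and $d$, and*
$$
s\gtrsim t^d/(\log t)^{d-2}.
$$

The proof, given in the appendix, obtains the factor $t^2$ from Lemma 3.1. Each further coordinate contributes $t/\log t$.

Let $b$ be the largest power of two with $b^{3d}\le\nu$. Divide the grid into cubes of side $b$. Their number is
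$$
m=N/b^d\ge b^{2d}\log_2(2L).
$$
For large $\nu$, condition (4.1) holds with $\epsilon=1/4$ and $M=b^d$. Lemma 4.2 produces a CART model $V$ with
$$
\dim V\le m(dt+4),\qquad\min_{F\in\mathcal L}c_F(V)\ge sm/2 .\tag{6.1}
$$
By Lemma 2.1, this proves the lower bound in Theorem 1.2.

**Proof of Corollary 1.3.** Take $V$ from (6.1), and choose $f\in V$ as in the proof of Lemma 2.1. Let $k=\min_Fc_F(V)$. For large $\nu$ we have $k\ge16\log_e L$.

At the signal $Af$, every estimator of the stated kind has loss at least
$$
\min_{F\in\mathcal L}\sum_{\phi\in F}\min\{A^2\langle f,\phi\rangle^2,\langle z,\phi\rangle^2\}.
$$
As $A\to\infty$, this increases to a limit bounded below by the minimum of at most $L$ variables, each with the $\chi^2_k$ law.

For $\lambda>0$ we have $E\exp\{\lambda(k-\chi_k^2)\}\le\exp(k\lambda^2)$. By Jensen's inequality, the mean of that minimum is therefore at least
$$
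k-2\sqrt{k\log_e L}\ge k/2 .
$$
For large $A$ the risk is thus at least $k/3$, while $\mathcal R(Af,\mathrm{CART})\le\dim V$. $\square$

## 7 A Frame that Beats the Tensor Haar Basis

The iterated logarithms in Theorem 1.2 cannot be removed.

**Theorem 7.1** *Let $d\ge3$ and $\ell\ge2^{6d}$. There is a frame on $[0,n)^d$ in which every atom has cost at most $C_d\,\ell^{d-1}/(\log\ell)^{d-2}$.*

With Lemma 2.2(b), this gives the upper bound in Theorem 1.2 for $d\ge3$. The case $d=2$ is covered by Lemma 2.2(a). We describe the frame here and verify its properties in the appendix.

### 7.1 Merging Levels

Give $h_I$ level $j$ when $|I|=2^j$, and give the constant level $\infty$. Tensor Haar functions have level vectors $\mathbf j=(j_1,\dots,j_d)$. Let $\Delta_{\mathbf j}$ be the projection onto level $\mathbf j$. Let $\Delta^i_j$ be the projection onto level $j$ in variable $i$ alone.

Put
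$$
T=\lfloor(\log_2\ell)/(6d)\rfloor,\qquad B=2^T .
$$
A *window* is a set of levels $\{c+1,\dots,c+T\}$, where $c\in\{2T,3T,\dots\}$ and $c+T\le\ell$. At most $3T$ levels lie outside the windows; call each of these a *single*. Windows and singles are both called *bands*.

To a single, attach the Haar functions of that level. To a window, attach the vectors
$$
(2B\,2^c)^{-1/2}(1_I-1_{I'}).\tag{7.1}
$$
Here $(I,I')$ runs over ordered pairs of distinct dyadic intervals of length $2^c$ that lie in a common dyadic interval of length $2^{c+T}$.

Summing $\phi\phi^{\mathsf T}$ over (7.1) gives the averaging operator at length $2^c$ minus the one at length $2^{c+T}$. This is the projection onto the levels of the window. Hence the tensor products, taken over all $d$-tuples of bands, form a frame.

A point now costs less than $2$ per window, where the Haar basis charges $T$. The drawback is that a Haar function with level inside the window can cost order $B$. The next step reduces the resulting cost of an atom from order $B$ to order $T$.

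### 7.2 Adding Oscillating Corrections

Fix a tuple of $d$ windows, indexed by $\mathbf c=(c_1,\dots,c_d)$, and put $v=2^{c_1+\dots+c_d}$. Let $C=I_1\times\dots\times I_d$ be a dyadic box with $|I_i|=2^{c_i}$.

Let $\rho_j$ be the function on $[0,n)$ that equals the sign of $h_I$ on each dyadic $I$ of length $2^j$. Let $I_i^r$ be the dyadic ancestor of $I_i$ of length $2^r|I_i|$. For $0\le r\le T$ and $1\le a\le T$, define
$$
p^i_r=2^{-r}1_{I_i^r}(x_i),\qquad
\varepsilon^i_a=\prod_{k\ne i}\rho_{c_k-T+1-a}(x_k),\qquad
g^i_r=\prod_{k\ne i}1_{I_k}(x_k)\prod_{a=1}^r(1+\varepsilon^i_a).
$$
The *corrected indicator* of $C$ is
$$
\phi_C=1_C+\sum_{i=1}^d\sum_{r=1}^Tp^i_{r-1}\,(g^i_r-g^i_{r-1}).\tag{7.2}
$$
Each time the length of a correction doubles in direction $i$, the Riesz product $g^i_r$ halves its cross-section. Every term therefore has a support of the same size as $C$.

A tensor product belonging to $\mathbf c$ has the form
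$$
\psi=((2B)^dv)^{-1/2}\sum\pm1_C ,
$$
with $2^d$ terms. Let $\tilde\psi$ be the same signed sum with $\phi_C$ in place of $1_C$.

**Lemma 7.2** *For each tuple $\mathbf c$ of windows:*

*(a) $\sum_\psi\|\tilde\psi\|^2\le2^d(1+dT)N/v$.*

*(b) $\Delta^i_j\tilde\psi=0$ unless $j\in(c_i-2T,c_i-T]\cup(c_i,c_i+T]$. The support of $\Delta^i_j\tilde\psi$ has at most $d\,2^dv$ pixels.*

*(c) If $\Delta_{\mathbf j}(\tilde\psi-\psi)\ne0$, there is an $i$ such that $j_k\le c_k-T$ for all $k\ne i$.*

### 7.3 Restoring Tightness

Let $G$ be the group of permutations of the grid that act separately on the coordinates and map dyadic intervals to dyadic intervals. Define a family $F_1$ as follows.

- For tuples containing a single, keep the tensor products of Section 7.1.
- For tuples of windows, replace each $\psi$ by the vectors $|G|^{-1/2}\,\tilde\psi\circ\gamma$, $\gamma\in G$.

**Lemma 7.3** *Let $d\ge3$ and $\eta=6^d(1+dT)2^{-T}$. Then*
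$$
\sum_{\phi\in F_1}\phi\phi^{\mathsf T}=\sum_{\mathbf j}(1+\eta_{\mathbf j})\Delta_{\mathbf j},\qquad\text{with }0\le\eta_{\mathbf j}\le\eta .
$$

Multiply $F_1$ by $(1+\eta)^{-1/2}$. Then add each tensor Haar function of level $\mathbf j$, multiplied by $((\eta-\eta_{\mathbf j})/(1+\eta))^{1/2}$. By Lemma 7.3 the result is a frame, and it is the frame of Theorem 7.1.

## 8 Discussion

### 8.1 Clarifications

The prices are worst-case ratios over individual signals, so our lower bounds are consistent with the near-minimaxity of tensor bases over smoothness classes. The bounds for libraries use signals of unrestricted amplitude. For one frame in the plane, Theorem 3.2 shows that an atom of norm $b^2$ already forces a factor $\log_2b-2$, for any dyadic $2\le b\le n$.

For redundant frames, the lower bounds concern the coefficient risk (1.1). The reconstruction error can be smaller. For orthonormal bases the two agree.

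The frame of Section 7 is very large, and its advantage is asymptotic. Its purpose is to show that the lower bound is sharp.

Two questions remain open. For libraries of orthonormal bases in dimension $d\ge3$, we only locate the optimal price between the orders $\Psi_d(\nu)$ and $(\log\nu)^{d-1}$. In the plane, we find the leading constant for $\Lambda$, but only the order of $\Lambda_{\mathrm{CART}}$.

### 8.2 Extensions

The lower bound against CART remains true when CART may split at arbitrary points, since this can only decrease its ideal risk.

One may also measure a library by its number of distinct vectors, as in [10]. A library of orthonormal bases using at most $(1+\epsilon)N$ vectors, with $0<\epsilon\le1$, has at most $(2e/\epsilon)^{\epsilon N}$ members. By Theorem 1.2, a price that stays bounded as $n\to\infty$ forces $\epsilon$ to stay away from zero. The anisotropic Haar library uses $O(N)$ vectors.

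### 8.3 Related Work

*Dyadic CART and Tensor Bases.* The library and both oracles come from Donoho [9]. Akakpo [1] and Chatterjee and Goswami [4] extend the analysis of dyadic partitions to piecewise polynomials and general dimension. Neumann and von Sachs [13] and Autin, Claeskens and Freyermuth [2] study estimation in tensor wavelet bases. These works analyze particular systems. We know of no earlier lower bound comparing an arbitrary library of given size with the CART oracle.

*Optimality among All Bases.* Donoho [8, 9] proves optimality of a basis for a smoothness class by embedding hypercubes in the class. That method determines an exponent of coefficient decay. It does not address the logarithmic factors at individual signals studied here.

*Sparse Orthogonal Matrices.* The closest predecessor of Theorem 1.1 is one-dimensional. Cheon and Shader [6] show that a $b\times b$ orthogonal matrix with a column of nonzero entries has at least about $b\log_2b$ nonzero entries, as the Haar matrix does. Lemma 5.1 is a version of this phenomenon that tolerates an exceptional operator of small trace. Its random-sign argument goes back to Hansel's lemma [11].

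*Range Searching.* Trees of slowly growing degree, and powers of $\log n/\log\log n$, are familiar in orthogonal range searching; see Chazelle [5]. Merging levels in Section 7.1 and separating shapes in Section 9.2 borrow from that tradition.

## 9 Appendix: Proofs

### 9.1 Proof of Lemma 5.1

Let $F$ be an orthonormal basis, and let $U$ be as in Definition 4.1 with $K=t^2$. If $c_{F\setminus U}(u)\ge t^2$, the choice of $u$ alone contributes $t\ge s$ to the expectation.

Otherwise, enlarge $U$ to $U'$ by adding all elements not orthogonal to $u$. Define an operator on $H$ by
$$
X=\sum_{\phi\in U'}(P_H\phi)(P_H\phi)^{\mathsf T},
$$
and write $X_{yy'}$ for its entries in the basis $(e_y)$. It is positive semidefinite, with trace at most $2t^2$, and $Xu=u$. Hence $X\succeq uu^{\mathsf T}$.

Put $r_y=(\langle\phi,e_y\rangle)_{\phi\in F\setminus U'}$, and let $s_y$ be its number of nonzero entries. For $y\ne y'$ we have $\langle r_y,r_{y'}\rangle=-X_{yy'}$. Let
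$$
Y=\{y:X_{yy}\le2t^3/b\}.
$$
By the trace bound, $Y$ omits at most $b/t$ points.

Assign independent fair signs to the elements of $F\setminus U'$. Let $Z$ be the set of $y\in Y$ for which every nonzero entry of $r_y$ has its assigned sign. Distinct $y,y'\in Z$ have $\langle r_y,r_{y'}\rangle\ge0$, so $X_{yy'}\le0$. It follows that
$$
\frac{|Z|^2}b\le\sum_{y,y'\in Z}X_{yy'}\le\sum_{y\in Z}X_{yy}\le\frac{2t^3|Z|}b .
$$
Thus $|Z|\le2t^3$ always. Taking expectations gives $\sum_{y\in Y}2^{-s_y}\le2t^3$.

Set $s_0=t-4\log_2t-1$. At most $2t^32^{s_0}=b/t$ points of $Y$ have $s_y\le s_0$. Since $c_{F\setminus U}(e_y)\ge s_y$,
$$
E\min\{c_{F\setminus U}(V),t^2\}\ge(1-1/t)(1-2/t)s_0\ge s_0-3=s .\qquad\square
$$

### 9.2 Proof of Lemma 6.1

Put $\theta=t^{-d}$ and $\tau=\lceil\log_2(4t^{3d})\rceil$. Call a dyadic box $R=I\times J\times Q$ in the cube *admissible* if:

- all its sides are at most $\sqrt b$;
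- $|I|\ge2$ and $|J|\ge2$;
- each of the $d-2$ sides of $Q$ is one of $1,2^\tau,2^{2\tau},\dots$.

When $d=2$, regard $Q$ as a single point. The number of admissible shapes is
$$
D=\lfloor t/2\rfloor^2\big(\lfloor t/(2\tau)\rfloor+1\big)^{d-2},\qquad t^d/(\log t)^{d-2}\lesssim D\le t^d .
$$
Set $s=D/25$ and $g_R=h_I\otimes h_J\otimes\chi_Q$.

**The random partition.** Choose a uniform pixel $\xi$ in the cube. Then choose one of three constructions with equal probabilities.

1. Isolate $\xi$ by successive splits, making those in direction 1 last. The model contains $h_S$ for every horizontal segment in the cube through $\xi$.
2. Do the same with direction 2 last.
3. Choose a uniform admissible shape, isolate the box $R$ of that shape containing $\xi$, and cut it into four by halving $I$ and $J$. The model contains $g_R$.

Each partition has at most $dt+4$ cells.

Given $F$ and $U$ as in Definition 4.1, let $F'$ consist of the nonzero projections $P_H\phi$ for $\phi\in F\setminus U$. On $H$,
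$$
\sum_{\phi\in F'}\phi\phi^{\mathsf T}=\mathrm{Id}-X,\qquad X\succeq0,\qquad\operatorname{tr}X\le4s .
$$
Since $c_{F'}(V)\le\min\{c_{F\setminus U}(V),b^d\}$, it suffices to prove $Ec_{F'}(V)\ge s$. Suppose not.

For $\phi\in F'$, let $\Omega_i(\phi)$ be the union of the segments $S$ in the cube, in direction $i$, with $\langle\phi,h_S\rangle\ne0$. The three constructions give
$$
\sum_{\phi\in F'}\|\phi\|^2\big(|\Omega_1(\phi)|+|\Omega_2(\phi)|\big)<3sb^d,\qquad\sum_R|R|\,c_{F'}(g_R)<3sDb^d .\tag{9.1}
$$
Sums over $R$ are over admissible boxes.

Call a pair $(\phi,R)$ *significant* if $\langle\phi,g_R\rangle^2\ge\theta\|\phi\|^2$. We obtain a contradiction from two bounds on
$$
W=\sum_{(\phi,R)\text{ significant}}|R|\,\langle\phi,g_R\rangle^2 .
$$

**Lower bound on $W$.** The $g_R$ of one shape are orthonormal, and $|R|\le b^{d/2}$. So for large $t$ the sum over all pairs satisfies
$$
\sum_R|R|\big(1-\langle g_R,Xg_R\rangle\big)\ge Db^d-4sDb^{d/2}\ge\tfrac34Db^d .
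$$
By (9.1), the pairs that are not significant contribute at most $3\theta sDb^d\le\frac14Db^d$. Therefore
$$
W\ge\tfrac12Db^d .\tag{9.2}
$$

**Upper bound on $W$.** Fix $\phi$, $I$ and $J$, and put
$$
a(w)=\langle\phi,h_I\otimes h_J\otimes1_{\{w\}}\rangle,\qquad a(Q)=\sum_{w\in Q}a(w).
$$
Then $\|a\|_2\le\|\phi\|$ and $|R|\langle\phi,g_R\rangle^2=|I||J|\,a(Q)^2$.

Let $\mathcal Q$ be the set of $Q$ that give significant pairs. By Bessel's inequality it has at most $1/\theta$ members of each shape, so $\#\mathcal Q\le t^{2d}$. Define
$$
Q^\circ=Q\setminus\bigcup\{Q'\in\mathcal Q:\ Q'\ne Q,\ |Q'|\le|Q|\}.
$$
These sets are pairwise disjoint.

Each $Q'$ in the union is either disjoint from $Q$ or has a side shorter than that of $Q$ by a factor of at least $2^\tau$. Hence
$$
|Q\setminus Q^\circ|\le t^{2d}2^{-\tau}|Q|\le\theta|Q|/4 .
$$
By Cauchy–Schwarz and significance,
$$
|a(Q\setminus Q^\circ)|\le\tfrac12\sqrt{\theta|Q|}\,\|\phi\|\le\tfrac12|a(Q)| .
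$$
So $|a(Q)|\le2|a(Q^\circ)|$, and disjointness gives
$$
\sum_{Q\in\mathcal Q}a(Q)^2\le4\|a\|_1^2 .\tag{9.3}
$$

Expanding $a(w)$ along rows, and then along columns, gives the two bounds
$$
\|a\|_1\le|J|^{-1/2}\sum_{y\in J,\ w}|\langle\phi,h_{I\times\{y\}\times\{w\}}\rangle|,\qquad
\|a\|_1\le|I|^{-1/2}\sum_{x\in I,\ w'}|\langle\phi,h_{\{x\}\times J\times\{w'\}}\rangle| .
$$
Multiply them. This bounds $|I||J|\|a\|_1^2$ by the part of the sum in Lemma 3.1 whose segments have intervals $I$ and $J$. Now sum over $I$, $J$ and $\phi$, and use (9.3), Lemma 3.1 and (9.1):
$$
W\le8\sum_{\phi\in F'}\|\phi\|^2\sqrt{|\Omega_1(\phi)||\Omega_2(\phi)|}<12sb^d=\tfrac{12}{25}Db^d .
$$
This contradicts (9.2). $\square$

### 9.3 Proof of Lemma 7.2

Under the uniform law on $\prod_{k\ne i}I_k$, the functions $\varepsilon^i_1,\dots,\varepsilon^i_T$ are independent fair signs. So $g_r^i$ equals $2^r$ on a fraction $2^{-r}$ of this set and vanishes elsewhere.

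The correction indexed by $(i,r)$ in (7.2) equals $p^i_{r-1}g^i_{r-1}\varepsilon^i_r$. It has three properties.

- It has modulus one on exactly $v$ pixels and vanishes elsewhere.
- In each variable $k\ne i$ it lies entirely at level $c_k-T+1-r$. Indeed, $g^i_{r-1}$ is constant on the dyadic intervals of that level, and $\varepsilon^i_r$ supplies the Haar sign.
- In variable $i$ it is constant on dyadic intervals of length $2^{c_i}$.

The second property proves (c).

The second and third properties show that the $1+dT$ terms in (7.2) are mutually orthogonal. Hence $\|\phi_C\|^2=(1+dT)v$ and $\|\tilde\psi\|^2\le2^d(1+dT)B^{-d}$. The tuple has at most $B^dN/v$ elements, which proves (a).

For (b), fix $i$. Since $1_C=p^i_0g^i_0$, summation by parts gives
$$
1_C+\sum_{r=1}^Tp^i_{r-1}(g^i_r-g^i_{r-1})=\sum_{r=1}^T(p^i_{r-1}-p^i_r)\,g^i_r+p^i_Tg^i_T .
$$
The term with index $r$ on the right lies at level $c_i+r$ in variable $i$, and its support has $v$ pixels.

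The last term is unchanged when $I_i$ is replaced by its partner in (7.1), because the two intervals have the same ancestor $I_i^T$. It therefore cancels in $\tilde\psi$.

The corrections in the other $d-1$ directions lie at levels $c_i-T+1-r$ in variable $i$, each with a support of $v$ pixels. Summing over the $2^d$ boxes proves (b). $\square$

### 9.4 Proof of Lemma 7.3

For any array $\phi$ we claim that
$$
\frac1{|G|}\sum_{\gamma\in G}(\phi\circ\gamma)(\phi\circ\gamma)^{\mathsf T}=\sum_{\mathbf j}\frac{\|\Delta_{\mathbf j}\phi\|^2}{\operatorname{rank}\Delta_{\mathbf j}}\,\Delta_{\mathbf j}.\tag{9.4}
$$
The operator on the left commutes with $G$. Take two distinct tensor Haar functions. In some variable, one has a factor $h_I$ and the other has a factor constant on $I$. Exchanging the halves of $I$ changes the sign of the first function and fixes the second. So the operator is diagonal in the tensor Haar basis.

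The group preserves each level and acts transitively on its functions, up to sign. Taking the trace on each level proves (9.4).

Fix a tuple $\mathbf c$ of windows. At a level inside the tuple, Lemma 7.2(c) gives $\Delta_{\mathbf j}\tilde\psi=\Delta_{\mathbf j}\psi$. The tuple therefore still contributes the multiplier one there.

Consider a level outside the tuple that receives a nonzero contribution. By Lemma 7.2(b) and (c), one coordinate satisfies $j_i\le c_i+T$ and all the others satisfy $j_k\le c_k-T$. Since $d\ge3$,
$$
\operatorname{rank}\Delta_{\mathbf j}=N2^{-(j_1+\dots+j_d)}\ge2^TN/v .
$$
By (9.4) and Lemma 7.2(a), the contribution to the multiplier is at most $2^d(1+dT)2^{-T}$.

For a given $\mathbf j$, Lemma 7.2(b) leaves at most three choices for each $c_k$. Summing over these tuples gives $\eta_{\mathbf j}\le\eta$. $\square$

### 9.5 Proof of Theorem 7.1

Let $\alpha$ be an atom in direction $i$, on a box with sides $2^{j_1},\dots,2^{j_d}$. We show that each of the three parts of the frame charges it $O(\ell^{d-1}/T^{d-2})$. We may ignore the factor $(1+\eta)^{-1/2}\le1$. Note that $B^{3d}\le\sqrt\ell$.

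**The added Haar functions.** These contribute at most
$$
\eta(\ell+1)^{d-1}\lesssim T2^{-T}\ell^{d-1}\lesssim\ell^{d-1}/T^{d-2}.
$$

**Tuples containing a single.** Costs multiply under tensor products, so we first compute them in one dimension. Each vector (7.1) has squared norm $1/B$. In a window, $\chi_I$ therefore costs less than $2$ if $|I|\le2^c$, and nothing if $|I|\ge2^{c+T}$. In the remaining case, which occurs for at most one window, it costs at most $B$. A single charges it at most one. Its total cost over all bands is at most
$$
2\ell/T+B+3T\lesssim\ell/T .
$$
The factor $h_{I_i}$ has nonzero cost only in the band containing its level. If that band is a single, this cost is one, and the total for $\alpha$ is $O((\ell/T)^{d-1})$.

If the band is a window, this cost is at most $B$, and some other coordinate must use a single. The total is then $O(BT(\ell/T)^{d-2})$. Both totals are within the required bound.

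**Tuples of windows.** The group $G$ acts transitively, up to sign, on the atoms with the shape and direction of $\alpha$. So the vectors obtained from $\tilde\psi$ charge $\alpha$ exactly $\|\tilde\psi\|^2$ times the fraction of these atoms not orthogonal to $\tilde\psi$.

The box of such an atom must meet the support of $\Delta^i_{j_i}\tilde\psi$. By Lemma 7.2(b), this support has at most $d2^dv$ pixels. It is a union of dyadic boxes with side $2^{j_i}$ in direction $i$ and side $2^{c_k-2T}$ in each other direction $k$. The fraction is therefore at most
$$
\frac{d2^dv}N\,\kappa,\qquad\kappa=\prod_{k\ne i}\max\{1,2^{j_k-c_k+2T}\}.
$$
By Lemma 7.2(a), the tuple contributes $O(T\kappa)$.

Lemma 7.2(b) also shows that the contribution vanishes unless $c_i$ takes one of at most two values and $j_k<c_k+T$ for every $k\ne i$. Thus $O((\ell/T)^{d-1})$ tuples contribute, and each has $\kappa\le B^{3d}\le\sqrt\ell$.

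Moreover, $\kappa=1$ unless some $c_k$ with $k\ne i$ lies in $(j_k-T,j_k+2T)$. Only $O((\ell/T)^{d-2})$ of the contributing tuples are of this kind. The total is therefore at most a constant times
$$
T(\ell/T)^{d-1}+T\sqrt\ell\,(\ell/T)^{d-2}\lesssim\ell^{d-1}/T^{d-2}.
$$
Since $T$ has the order of $\log\ell$, the theorem follows. $\square$

## References

[1] N. Akakpo, Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. *Math. Methods Statist.* **21**, 1–28, 2012.

[2] F. Autin, G. Claeskens and J.-M. Freyermuth, Asymptotic performance of projection estimators in standard and hyperbolic wavelet bases. *Electron. J. Statist.* **9**, 1852–1883, 2015.

[3] L. Birgé and P. Massart, Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268, 2001.

[4] S. Chatterjee and S. Goswami, Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* **49**, 2531–2551, 2021.

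[5] B. Chazelle, Lower bounds for orthogonal range searching: II. The arithmetic model. *J. ACM* **37**, 439–463, 1990.

[6] G.-S. Cheon and B. L. Shader, Sparse orthogonal matrices and the Haar wavelet. *Discrete Appl. Math.* **101**, 63–76, 2000.

[7] R. R. Coifman and M. V. Wickerhauser, Entropy-based algorithms for best basis selection. *IEEE Trans. Inform. Theory* **38**, 713–718, 1992.

[8] D. L. Donoho, Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* **1**, 100–115, 1993.

[9] D. L. Donoho, CART and best-ortho-basis: a connection. Manuscript, Stanford University, 1995; *Ann. Statist.* **25**, 1870–1911, 1997.

[10] D. L. Donoho and I. M. Johnstone, Ideal denoising in an orthonormal basis chosen from a library of bases. *C. R. Acad. Sci. Paris Sér. I* **319**, 1317–1322, 1994.

[11] G. Hansel, Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris* **258**, 6037–6040, 1964.

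[12] W. Hoeffding, Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30, 1963.

[13] M. H. Neumann and R. von Sachs, Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.* **25**, 38–76, 1997.
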